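# Universality and Complexity of Mixed Capability Gold and Mines Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A capability transfer function maps the capabilities of the players to their payoffs at equilibrium. Jia, Rinard, and Yang computed it for the two-player Gold and Mines Game with an alternating layout. We show that with arbitrary layouts the two-line game is universal. For any $n\ge2$ players and any rational parameters under which gold loses value when a second player covers it, every finite table of nonempty finite sets of rational payoff vectors occurs as the pure-equilibrium capability transfer function on an arithmetic grid of capabilities, up to scaling and translation. We also show that on two lines a pure Nash equilibrium can be found in polynomial time if the number of distinct capabilities is bounded, and that the problem is PLS-complete without this bound. On three lines it is PLS-complete even with equal capabilities.

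## 1 Introduction

What a player earns in a game depends on how complex a strategy they, and their opponents, can carry out. Yang et al. [13] proposed the Gold and Mines Game to study this dependence. A player moves along parallel lines, collecting gold and avoiding mines, and their capability bounds the number of segments in their path. Jia et al. [8] let capabilities differ between players and introduced the *capability transfer function*. They derived it for two players on one alternating layout, where in each class of equilibria extra capability never hurts its owner. They also gave a bimatrix game in which it does hurt. A similar effect is known in nonatomic routing [1].

This leaves two basic questions. What laws does the capability transfer function obey on a general layout? And does mixing capabilities make equilibria harder to find?

For the first question we prove a universality theorem, in the spirit of Datta's theorem on sets of mixed equilibria [4]. On a suitable grid of capabilities, and up to scaling and translation, the two-line game reproduces any finite table of nonempty finite sets of rational payoffs. It needs no extra players, and works for any rational parameters under which a second player lowers the value of gold.

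For the second question, Yang et al. [13] proved PLS-completeness for distance-bounded games on general networks, and noted that the Gold and Mines Game belongs to PLS. Several classes of congestion games are known to be easy when symmetric and PLS-complete when asymmetric [2, 5, 7], with reductions that give each player their own terminals or subgraph. We obtain this separation on two lines, where the strategy spaces are nested and players differ in a single integer. These strategy spaces are the binary sequences of bounded variation studied by Buchheim and Hügging [3].

Section 2 defines the game, Section 3 proves universality, and Section 4 proves the complexity results.

## 2 Gold and Mines Games with Arbitrary Layouts

We combine the layouts of [13] with the individual capabilities and constant mine penalty of [8].

**Resource Layout:** There are $K$ lines, numbered $0,\dots,K-1$. A *layout* is a finite sequence of sites, one per horizontal location. Each site lies on one line and is either gold or a mine. A *run* is a block of consecutive sites with the same line and type.

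**Game Objective:** There are $n$ players. A gold site covered by $x$ players pays $r(x)$ to each, where $r$ is positive, rational, and nonincreasing. A mine pays a rational $\mu<0$ to each player who covers it. The parameters of [8] are $n=K=2$, $r(1)=1$, and $r(2)=\rho$.

**Strategy Space:** A strategy assigns a line to every location, and covers the site there if that site is on the assigned line. A *switch* is a change of line between consecutive locations. A player of capability $c$ may use at most $c$ segments, that is, at most $c-1$ switches.

**Definition 1 ([8]).** For a capability profile $\mathbf c=(c_1,\dots,c_n)$, the value $\operatorname{CTF}(\mathbf c)$ of the capability transfer function is the set of payoff vectors of pure Nash equilibria.

All equilibria in this paper are pure. Put $P(x)=r(1)+\dots+r(x)$. Rosenthal's potential [11] adds $P(x)$ for each gold site and $\mu x$ for each mine, where $x$ is the number of players covering the site. A unilateral deviation changes the potential and the deviator's payoff equally.

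Replacing a strategy on an interval by one of the lines it uses there never adds a switch. This has two consequences.

- **(F1)** A best response covers all or none of a run of mines. It can be made constant on the run without changing the covered sites, and on two lines it already is constant there.
- **(F2)** If a layout is divided into runs and all opponents are constant on each run, then so is some best response.

## 3 Universality on Two Lines

Our first result is the following.

**Theorem 1.** *Fix $n\ge2$, $\mu$, and $r$ with $r(2)<r(1)$. For each $z\in\{0,\dots,m-1\}^n$, let $F(z)$ be a nonempty finite subset of $\mathbb Q^n$. There are a two-line layout, positive integers $c_i$ and $L_i$, a number $\alpha>0$, and a vector $\beta\in\mathbb Q^n$ such that*
$$\operatorname{CTF}(c_1+L_1z_1,\ \dots,\ c_n+L_nz_n)=\alpha F(z)+\beta\qquad\text{for all }z.$$
*If every $F(z)$ is a singleton, the equilibrium is unique at each of these capability profiles.*

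Thus the two-line game contains the capability transfer function of every finite mixed capability game with $n\ge2$ players that has rational payoffs and a pure equilibrium at each capability profile. The map $u\mapsto\alpha u+\beta$ preserves every comparison between two payoffs of one player, and every comparison of social welfare.

**Example 1.** Take two players, any rational $0<\rho<1$ and $\mu<0$, and $F(z)=\{(z_2-2z_1,\ z_1-2z_2)\}$. At every grid point the equilibrium is unique. Every step up in capability hurts the player who takes it, helps the opponent, and lowers social welfare.

We first show how mines can restrict best responses, and then build the layout.

### 3.1 Characteristics of best responses

We use the following notation.

- An *up gate* of *strength* $a$ is a run of $a$ mines on line 1 followed by a run of $a$ mines on line 0. A *down gate* has the lines exchanged. A strategy *uses* a gate if it avoids all its mines, which requires a switch at the gate's center. A strategy that stays on one line hits $a$ of them.
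- Take an ordered forest in which each node has a strength, smaller than its parent's, and a sequence of sites called its *contents*. The layout of a node consists of an opening gate, its contents, the layouts of its children, and a closing gate. Both gates have the node's strength. Nodes at odd depth, including roots, open with an up gate and close with a down gate. Other nodes do the reverse. The layouts of the roots are concatenated.
- Let $X$ be a set of nodes closed under taking parents. A player *holds* $X$ if they start on line 0 and switch exactly at the centers of the gates of $X$. They use all these gates, and pass the contents of a node $v$ on line
$$\bigl|X\cap\{v\text{ and its ancestors}\}\bigr|\bmod 2.\tag{1}$$
- A *threshold* $\lambda$ has *gap* $\Delta$ if $0<\Delta\le\lambda$ and no strength $a$ satisfies $0<|a-\lambda|<\Delta$. Nodes and gates are *strong*, *tied*, or *weak* as their strength is above, equal to, or below $\lambda$.
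- The centers of the strong gates cut the layout into *stretches*. The threshold is *separated* if each stretch contains at most one tied node, and the first and last stretches contain none.
- A strategy is *$(\lambda,k)$-canonical* if it holds all strong nodes, exactly $k$ tied nodes, and no weak node.
- The *mass* of a set of sites is $r(1)$ per gold site plus $|\mu|$ per mine.

**Lemma 1.** *Let $\lambda$ be a separated threshold with gap $\Delta$, with $s\ge1$ strong nodes and at least $k$ tied nodes. Consider a player of capability $1+2(s+k)$.*

*(a) Among strategies that are constant on each run of each gate, the $(\lambda,k)$-canonical ones are exactly those that hit the fewest gate mines.*

*(b) If the contents within each stretch have mass less than $\Delta|\mu|/5$, then every best response, against any opponents, is $(\lambda,k)$-canonical.*

*Proof.* Let $f$ be constant on each run of each gate. By (F1), this includes all best responses. Let $\nu_1$ count the strong gates that $f$ does not use, and let $\nu_2$ count the weak gates it uses. Let $\nu_3\ge0$ be $2(s+k)$ minus the number of used gates. Put $\nu=\nu_1+\nu_2+\nu_3$.

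An unused gate of strength $a$ costs at least $a$ mines. So the number of gate mines hit by $f$ exceeds that of a canonical strategy by at least
$$\sum_{\text{unused strong}}(a-\lambda)+\sum_{\text{used weak}}(\lambda-a)+\lambda\nu_3\ \ge\ \Delta\nu .\tag{2}$$

Call a stretch *bad* if a strong gate at one of its ends is unused, or if $f$ switches in its interior anywhere other than at a used tied gate. At most $2\nu_1+\nu_2+\nu_3\le2\nu$ stretches are bad. In any other stretch, $f$ agrees with the canonical strategies at both ends. It therefore either makes no switch there or uses both gates of the tied node. Let $X'$ be the set of tied nodes used in this way.

In total $f$ uses $2k+\nu_1-\nu_2-\nu_3$ tied gates, and at most $4\nu$ of them lie in bad stretches. Hence $\bigl|k-|X'|\bigr|\le3\nu$. Choose $k$ tied nodes forming a subset or a superset of $X'$. The corresponding canonical strategy $g$ agrees with $f$ outside at most $5\nu$ stretches.

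If $\nu=0$, then $f=g$. Together with (2), this proves (a). If $\nu>0$ and the hypothesis of (b) holds, changing from $f$ to $g$ gains at least $\Delta|\mu|\nu$ at the gates and loses less than this on the contents. This proves (b). ∎

When (b) applies to all players, the equilibria are exactly those of the game restricted to canonical strategies. The hypothesis of (b) concerns one stretch at a time. This will let many small effects add up and cancel what a player gains from avoiding more gate mines.

### 3.2 Realizing a prescribed capability transfer function

We now prove Theorem 1. Player $n$ will act as a counter whose leftover switches encode $z$. Player 1 will follow the counter and select a vector in $F(z)$.

**Normalization.** After scaling and translating $F$, all entries are integers in $[0,Y-1]$. List each $F(z)$ as exactly $h$ vectors, with repetitions if necessary, where $h=\max_z|F(z)|$. An *outcome* $\omega$ is a point $z(\omega)$ together with a position in its list. Let $p(\omega)$ be the vector in that position.

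Choose positive integers $g,g'$ such that $g\,r(2)+g'\mu=0$ and $\alpha=g\,(r(1)-r(2))$ is an integer multiple of $|\mu|$. We measure payoffs in units of $\alpha$. A *bundle* consists of $g$ gold sites and $g'$ mines on one line. It pays 1 to a sole visitor and 0 to each of two visitors. For an integer $\psi\ge0$, a *penalty* $\psi$ is a run of mines worth $-\psi$.

The construction has a large integer parameter $M$. Constants in $O(\cdot)$ may depend on $n,m,h,Y,r,\mu$, but not on $M$.

**Strengths and capabilities.** The strengths, in decreasing order, are
$$D_0,\ O_0,S_{1,1},O_1,\dots,S_{1,m-1},O_{m-1},\ D_1,\ S_{2,1},\dots,S_{2,m-1},\ D_2,\ \dots,\ D_{n-1},\ E,\ D_n .$$
The strengths $S_{i,t}$ are present only for $i<n$. Consecutive strengths differ by $\Lambda_1$ from $D_0$ to $D_1$ and by $\Lambda_2$ afterwards, and $D_n=\Lambda_2$. Both $\Lambda_1$ and $\Lambda_2$ are multiples of $\alpha/|\mu|$, chosen below.

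At level $z_i$, player $i$ gets the capability that Lemma 1 associates with the following pair $(\lambda,k)$.

- Player 1 has $(O_{z_1},\,1)$.
- A player $i$ with $1<i<n$ has $(S_{i,z_i}-\Lambda_2/2,\,0)$, where $S_{i,0}$ means $D_{i-1}$.
- Player $n$ has $(E,\,k(z_n))$, with $k(z_n)$ defined in (3).

For each outcome $\omega$, create a root $o_\omega$ of strength $O_{z_1(\omega)}$, *owned* by player 1. For $i<n$ and $1\le t<m$, create a *signal* root of strength $S_{i,t}$, owned by player $i$. Its owner holds it exactly when $z_i\ge t$. Nodes of strength $E$ are owned by player $n$. We write $[v]=1$ if the owner of $v$ holds it, and $[v]=0$ otherwise.

**Gadgets.** A gadget is a possibly empty path of nodes with strengths among $D_1,\dots,D_{n-1}$, followed by a leaf that contains all its sites. A node of strength $D_j$ is held exactly by players $j+1,\dots,n$. By (1), inserting it in the path reverses their lines at the leaf. So under a root owned by player $i$, we can prescribe the lines of players $i+1,\dots,n$ independently. In a gadget that forms a tree by itself, we can do so for players $2,\dots,n$. If the leaf has strength $E$, holding it reverses the line of player $n$.

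- A *link* $(\theta,\psi)$ hangs under a root $v$ owned by some $i<n$, and has a leaf $e$ of strength $E$. Player $i$ is on line 1 iff $[v]=1$. Player $n$ is on line 1 iff $[e]=0$. All others are on line 0. Line 1 carries $\theta$ bundles and a penalty $\psi$. The link pays
$$[v]\,(\theta[e]-\psi)\ \text{ to player }i,\qquad (1-[e])\,\bigl(\theta(1-[v])-\psi\bigr)\ \text{ to player }n.$$
- A *refund* $(\tau,\psi)$ is a tree by itself, with a leaf $e$ of strength $E$. Player 1 is on line 0, and players $2,\dots,n-1$ are on line 1. If $\tau\ge0$, player $n$ is on line 0 iff $[e]=0$. If $\tau<0$, player $n$ is on line 0 iff $[e]=1$. Line 0 carries $|\tau|$ bundles, and the line that player $n$ takes when $[e]=0$ carries a penalty $\psi$. Up to constants, the refund pays $\tau[e]$ to player 1, $\psi[e]$ to player $n$, and nothing to the others.
- A *gift* to a player $j\ge2$ hangs under a root $o_\omega$, and has a leaf of strength $D_n$. Among players $2,\dots,n$, only $j$ is on a chosen line $\ell$, which carries one bundle. A *positive* gift has $\ell=0$ and pays $[o_\omega]$ to $j$. A *negative* gift has $\ell=1$ and pays $1-[o_\omega]$ to $j$. Everyone else receives 0.

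Put an empty one-node tree of strength $D_0$ on both sides of every tree. Put an empty sibling leaf of strength $D_i$ on both sides of every gadget under a root owned by player $i$. This makes all the thresholds separated.

**The counter.** Define the *code*
$$J(z)=z_n+\sum_{i<n}(m-1-z_i)\,m^{n-i},$$
which is a bijection onto $\{0,\dots,m^n-1\}$. We create groups of gadgets $\mathcal R_0,\mathcal E_0,\mathcal R_1,\mathcal E_1,\dots$, two for each code. With $\Theta=(m^n+1)Y$, the gadgets in these groups have $\psi=2m^n\Theta,\dots,2\Theta,\Theta$, in this order.

- $\mathcal R_J$ contains one refund with $\tau=-Y$. If $J$ is a positive multiple of $m^{n-1}$, it also contains $M$ *extra* refunds, with amounts $\tau\in\{0,\dots,M\}$ chosen below.
- $\mathcal E_J$ contains one link under $o_\omega$ for each of the $h$ outcomes $\omega$ with code $J$. Its leaf is $e_\omega$, and its parameter is $\theta_\omega=(J+1)Y+p_1(\omega)<\Theta$. We also put a penalty $\psi$ on line 0 in the contents of $o_\omega$. Together these pay player 1 exactly $\theta_\omega[o_\omega][e_\omega]-\psi$.

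Under each signal of player $i$, hang $w_i$ *counter links* with $\theta=\psi=U=(2m^n+1)\Theta$. We set
$$w_i=(h+1)m^{n-i}+M\cdot\mathbb 1_{i=1},\qquad k(z_n)=(h+1)z_n+2+(m-1)\sum_{i<n}w_i.\tag{3}$$
The capabilities form arithmetic progressions, with $L_1=2(hm^{n-1}+1)$, $L_n=2(h+1)$, and $L_i=2$ for the other players.

**Lemma 2.** *Restrict the players to canonical strategies at levels $z$, and let $J=J(z)$. For any choice of gifts and extra refund amounts, there is one equilibrium for each outcome $\omega$ with $z(\omega)=z$, and there are no others. In it, the tied node held by player 1 is $o_\omega$. The tied nodes held by player $n$ are the counter leaves under signals $v$ with $[v]=1$, all leaves of $\mathcal R_0,\mathcal E_0,\dots,\mathcal R_J$, and $e_\omega$.*

*Proof.* Only players 1 and $n$ have a choice, and their choices do not affect how many gate mines they hit.

The payoff of player $n$ is additive over leaves. A counter leaf under signal $v$ gains $U[v]$. A leaf in the group with parameter $\psi$ gains an amount in $(\psi-\Theta,\psi]\subset(0,U)$. A best response therefore takes the $\sum_{i<n}w_iz_i$ counter leaves with $[v]=1$, and then takes the groups in order. By (3), the number of leaves it takes from the groups is
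$$(h+1)J+2+M(m-1-z_1).$$
This is one more than the total size of $\mathcal R_0,\mathcal E_0,\dots,\mathcal R_J$. So player $n$ takes all of these and exactly one leaf $e_\omega$ of $\mathcal E_J$.

Player 1 gains $\theta_{\omega'}[e_{\omega'}]$ from a tied root $o_{\omega'}$. Any $\omega'\ne\omega$ with $[e_{\omega'}]=1$ has a smaller code, so $\theta_{\omega'}<\theta_\omega$. Hence player 1 must choose $o_\omega$.

Conversely, when player 1 chooses $o_\omega$, the leaf $e_\omega$ has the largest gain in $\mathcal E_J$. So each of the stated profiles is an equilibrium. ∎

**Payoffs of players $2,\dots,n$.** For these players, the nodes of strengths $D_0$ and $D_1$ are strong. Each of their stretches therefore has contents of mass $O(M)$, whatever gifts and refund amounts we choose. Fix $\Lambda_2=O(M)$ so that Lemma 1(b) applies to them at all levels.

Apart from gifts, the payoff of player $j\ge2$ in equilibrium $\omega$ is a constant plus an integer $q_j(\omega)=O(M)$. Indeed, between any two equilibria, the number of held nodes of each strength changes by $O(1)$, and changes only for strengths that are $O(\Lambda_2)$. In addition, each of the $O(M)$ links and refunds changes this payoff by $O(1)$. The function $q_j$ does not depend on $\Lambda_1$, the gifts, or the extra refund amounts.

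Define integers $\gamma_j(\omega)=O(M)$, by induction on $z_1(\omega)$, through
$$\gamma_j(\omega)+\sum_{\omega':\,z_1(\omega')<z_1(\omega)}\gamma_j(\omega')=p_j(\omega)-q_j(\omega).$$
Under $o_\omega$, hang $|\gamma_j(\omega)|$ gifts to $j$ with the sign of $\gamma_j(\omega)$. In equilibrium $\omega$, the outcome roots held by player 1 are $o_\omega$ and those of lower levels. So player $j$ now receives a constant plus $p_j(\omega)$.

**Payoff of player 1.** Every tree now has contents of mass $O(M)$. Fix $\Lambda_1=O(M)$ so that Lemma 1(b) applies to player 1 at all levels.

Raising $z_1$ from $t-1$ to $t$ lets player 1 hold $hm^{n-1}+1$ more nodes. The resulting gain at the gates is an integer $\sigma_t\le CM$, where $C$ does not depend on $M$. Choose $M\ge C$. Then we can choose the $M$ extra refunds in $\mathcal R_{(m-t)m^{n-1}}$ to have total amount $\sigma_t$. By Lemma 2, player $n$ holds their leaves exactly when $t>z_1$.

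In equilibrium $\omega$, counter links pay player 1 nothing. Outcome roots of lower levels have larger codes, so the leaves of their links are not held. Up to a constant, player 1 therefore receives
$$\sum_{t\le z_1}\sigma_t+\theta_\omega-(J+1)Y+\sum_{t>z_1}\sigma_t\;=\;p_1(\omega)+\sum_{t=1}^{m-1}\sigma_t .$$

By Lemma 1(b), the equilibria in Lemma 2 are exactly the equilibria of the unrestricted game. In the original units, their payoff vectors are $\alpha p(\omega)+\beta$ for one fixed $\beta$. This proves Theorem 1. ∎

## 4 Complexity of Nash Equilibria

An instance consists of $\mu$, the values $r(1),\dots,r(n)$, the capabilities, and a layout given as a list of $N$ runs with lengths in binary. The layout is *explicit* if every listed run has length 1. The task is to find an equilibrium whose strategies are constant on the listed runs.

By (F2), it suffices to rule out deviations of the same kind. The best such deviation is found by dynamic programming over runs, lines, and numbers of switches. Rosenthal's potential therefore places the problem in PLS [9].

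**Theorem 2.** *For the problem of finding a pure Nash equilibrium:*

1. *On two lines with $d$ distinct capabilities, $(nN)^{O(d)}$ arithmetic operations suffice.*
2. *On two lines with arbitrary capabilities, the problem is PLS-complete.*
3. *On three lines, it is PLS-complete even if all players have the same capability.*

*Parts 2 and 3 hold in each of the following settings:*

- *(A) Run lengths are in binary, and $\mu$ and $r$ are fixed in advance. Here $r$ is any strictly decreasing function with $r(x)$ computable in time polynomial in $x$, such as $1/x$.*
- *(B) The layout is explicit, $\mu=-1$, and $r$ is part of the input.*

The next three subsections prove the three parts.

### 4.1 Few distinct capabilities

As in [5, 10], we optimize over aggregate loads and then decompose them into strategies. Treat each run as one position. A player's *type* consists of their capability $c$, their first line, and their last line. The type determines the parity of the number of switches. Let $b$ be the largest integer at most $c-1$ with this parity.

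**Lemma 3.** *Consider $k$ players of one type, and a sequence $x_1,\dots,x_N\in\{0,\dots,k\}$ whose first and last terms are those that the type requires. There are feasible strategies with $x_t$ players on line 1 at each position $t$ if and only if $\sum_t|x_{t+1}-x_t|\le kb$. They can be found in polynomial time.*

*Proof.* Necessity is clear. For sufficiency, put player $i$ on line 1 wherever $x_t\ge i$. These strategies have the right first and last lines, and $\sum_t|x_{t+1}-x_t|$ switches in total.

If some strategy $f$ has at least $b+2$ switches, another strategy $g$ has at most $b-2$. At each position $t$ where they agree, let $\delta(t)$ be the number of switches of $f$ up to $t$ minus that of $g$. While they disagree, they switch simultaneously. So $\delta$ changes by $0$ or $\pm2$ between consecutive agreements.

Since $\delta(1)=0$ and $\delta(N)\ge4$, some agreement has $\delta(t)=2$. Exchanging the suffixes there preserves all loads. It lowers the larger switch count by 2 and raises the smaller by 2. The total excess over $b$ decreases, so at most $kN$ exchanges make every strategy feasible. ∎

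Enumerate the number of players of each of the at most $4d$ types. For each choice, maximize the potential by dynamic programming over positions. A state records, for each type, the current $x_t$ and the variation so far, so there are $(nN)^{O(d)}$ states. By Lemma 3, the best result gives a global maximizer of the potential among profiles that are constant on runs. This is an equilibrium, which proves part 1.

### 4.2 Mixed capabilities on two lines

**Definition 2.** A *forest game* is played on a forest whose nodes have contents and *ranks* in $\{1,\dots,T\}$. Ranks increase from parent to child, and rank 1 occurs. Each player has a pair $(j,k)$ with $1\le j\le T$. The player holds all nodes of rank below $j$, chooses exactly $k$ nodes of rank $j$, and holds no others. Lines are given by (1), and payoffs come from the contents only.

A forest game can be *compiled* into a two-line game. Put an empty sibling leaf of rank $j-\frac12$ on both sides of each node of rank $j$. Give every node of integer or half-integer rank $j$ the strength
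$$\Lambda\,(A+2T-2j),\tag{4}$$
where $A$ and $\Lambda$ are positive integers and $\Lambda|\mu|$ exceeds five times the total mass of the contents. The strength of each integer rank is a separated threshold with gap $\Lambda$. With the capabilities given by Lemma 1, the two games have the same equilibria.

We reduce from local Max-Cut, which is PLS-complete [12]. Given a graph with positive integer edge weights, it asks for a cut that cannot be improved by moving one vertex.

The obstacle is that players interact only along paths from a root, which does not let us join vertex players directly along the edges of a general graph. We join them through edge players. An indifferent edge player can block an improving move, so we add much weaker players who break each tie in favor of a vertex that wants to move. Using light gadgets to steer balanced heavy ones is an idea from the reductions for Max-Cut itself [6, 12].

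**Lemma 4.** *In setting (A), local Max-Cut reduces to finding an equilibrium of a forest game.*

*Proof.* Delete isolated vertices. Number the $\kappa$ edges $e=0,\dots,\kappa-1$, and replace each weight $w_e$ by $2^\kappa w_e+2^e$. A local optimum for the new weights is also one for the old weights. For a cut $y$, given as a 0/1 vector, the integer
$$\varphi_u=\sum_{v\sim u}w_{uv}(1-2y_v)$$
is now never zero. Moving $u$ improves the cut by $(1-2y_u)\varphi_u$. Call $u$ *unhappy* if this is positive.

*The forest.* Each player controls one bit $\zeta$ and owns two nodes, $\langle\zeta\rangle$ and $\langle1-\zeta\rangle$. Each node is named after the indicator that its owner holds it. We always write an edge as $e=\{u,v\}$ with $u<v$.

| Bit $\zeta$ | One for each | Parent of $\langle\zeta\rangle$ | Parent of $\langle1-\zeta\rangle$ |
|---|---|---|---|
| $y_u$ and $t_u$ | vertex | none | none |
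| $z_e$ | edge | $\langle y_u\rangle$ | $\langle y_v\rangle$ |
| $\xi_{vu}$ | ordered adjacent pair $(v,u)$ | $\langle y_v\rangle$ | $\langle t_u\rangle$ |
| $\eta_e$ | edge | $\langle t_u\rangle$ | $\langle 1-z_e\rangle$ |

Number the players in the order of the table. Player $j$ has the pair $(j,1)$, and both their nodes have rank $j$. A node $a$ of rank $j$ is then held by $n-j+[a]$ players. Along a path $a_1,a_2,a_3$ from a root, the loads on line 1 therefore have the forms
$$k_1+[a_1],\qquad k_2+[a_1]-[a_2],\qquad k_3+[a_1]-[a_2]+[a_3],$$
with constants $k_1\ge0$ and $k_2,k_3\ge1$.

*Available potential terms.* For now, allow nonnegative rational numbers of sites.

- Mines on line 1 or line 0 of a node contribute any rational multiple of its load, up to a constant. The loads are triangular in the indicators, so we obtain every affine function up to a constant.
- Gold on line 1 at depth two contributes an affine function plus $(r(k_2)-r(k_2+1))[a_1][a_2]$. So we obtain every positive multiple of $[a_1][a_2]$.
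- Gold on line 1 at $\langle1-\eta_e\rangle$ contributes $P(k+y_v+z_e-\eta_e)$, where $k=k_3$ depends on $e$.

With this $k$, define
$$g_e=P(k+y_v+z_e-\eta_e)+(1-z_e)\,\frac{r(k+y_v)+r(k+y_v+1)}2 .$$
Raising $z_e$ from 0 to 1 changes $g_e$ by $(2\eta_e-1)\bigl(r(k+y_v)-r(k+y_v+1)\bigr)/2$. So $g_e$ strictly favors $z_e=\eta_e$. Also $0\le g_e\le G$, where $G=\lceil(n+1)r(1)\rceil$.

Let $W=\sum_ew_e$ and $\varepsilon=1/(4WG)$. We use the potential
$$\begin{aligned}\Phi={}&\sum_e w_e(2z_e-1)(y_u-y_v)+\varepsilon\sum_{(v,u)}\xi_{vu}(2y_v-1)+\varepsilon^2\sum_{(v,u)}w_{uv}\,t_u(1-2\xi_{vu})\\&+\varepsilon^3\sum_e\eta_e(2t_u-1)+\varepsilon^4\sum_e g_e .\end{aligned}$$
Up to affine terms, the first four sums are positive combinations of the available products $y_uz_e$, $y_v(1-z_e)$, $y_v\xi_{vu}$, $t_u(1-\xi_{vu})$, and $t_u\eta_e$. The second summand of $g_e$ lowers the coefficient $2w_e$ of $y_v(1-z_e)$ by at most $\varepsilon^4G$, so it stays positive. Thus $\Phi$ is realizable. Clearing denominators gives integer run lengths with polynomially many bits.

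*Equilibria.* Every equilibrium has the following properties.

1. $\xi_{vu}=y_v$, because $\varepsilon>2\varepsilon^2W$.
2. $t_u=1$ iff $\varphi_u>0$, by property 1 and $\varepsilon^2>2\varepsilon^3W$. So $t_u\ne y_u$ exactly when $u$ is unhappy.
3. $\eta_e=t_u$ for the smaller endpoint $u$ of $e$, because $\varepsilon^3>\varepsilon^4G$.
4. If $e$ is cut, its term in the first sum equals $w_e$, because $2w_e>\varepsilon^4G$. If $e$ is uncut, that term is zero for either value of $z_e$, so $z_e=\eta_e$.

Suppose some vertex is unhappy, and let $a$ be the smallest one. Flip $y_a$ alone, and consider the terms of the first sum for the edges $e=\{u,v\}$ at $a$.

- If $e$ was cut, its term falls from $w_e$ to 0.
- If $e$ was uncut and $a=u$, then $z_e=t_a$ is the new value of $y_u$. Its term rises from 0 to $w_e$.
- If $e$ was uncut and $a=v$, then $u<a$ is not unhappy, so $z_e=t_u=y_u$. Its term again rises from 0 to $w_e$.

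The first sum thus increases by exactly the improvement in the cut, which is at least 1. The other sums change by at most $W(2\varepsilon+\varepsilon^4G)<1$. This contradicts equilibrium, so $y$ is a local optimum. ∎

For setting (B), we move the large numbers into $r$.

**Lemma 5.** *Local Max-Cut reduces to finding an equilibrium of a forest game with polynomially many sites, $\mu=-1$, and $r$ in the input. Moreover, $r(1)=n$ and $r(x)-r(x+1)=1$ for $n/2\le x<n$.*

*Proof.* Start with the game of Lemma 4 for gold payoff $1/x$ and mine payoff $-1$. Suppose it has $n_0$ players and its contents form $L$ runs. Scale all payoffs so that run $s$ pays $\pi_s(x)\in[-\frac12,\frac12]$ to each of its $x$ visitors. Each $\pi_s$ is nonincreasing.

Add $2L+2$ groups of $n_0$ players, so that $n=(2L+3)n_0$. Players in group $g$ have the pair $(n_0+g+1,0)$, and hence no choices.

Suppose run $s$ lies on line $\ell$ in node $v$. Delete it, and give $v$ a new child of rank $n_0+g$. The original players pass this child on the same lines as they pass $v$. Groups below $g$ pass it on one line, and the remaining groups on the other. Choose $g\in\{s+1,\,2L+3-s\}$ so that exactly $s$ groups are on line $\ell$. Put one gold site and $n-sn_0$ mines on that line in the child.

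Define
$$r(sn_0+x)=n-sn_0+\pi_s(x)\qquad(1\le s\le L,\ 1\le x\le n_0),$$
and $r(x)=n+1-x$ for all other $x\le n$. This function is positive and nonincreasing, and has the stated properties. When $x$ original players visit the new sites, each receives $\pi_s(x)$. So the equilibria are unchanged. ∎

Compiling the games of Lemmas 4 and 5 with $A=1$ proves part 2.

### 4.3 Equal capabilities on three lines

A third line lets identical players spend different numbers of switches before they reach the forest. Making identical players take distinct roles goes back to [7], and tying roles to a budget appears in [13]. We need a version that fits on three lines.

Take a forest game from Lemma 4 or Lemma 5, and put
$$\gamma=\min_{1\le x<n}\bigl(r(x)-r(x+1)+r(n-x)-r(n-x+1)\bigr).$$
Then $\gamma>0$ in setting (A), and $\gamma\ge1$ in setting (B).

Let $b_i$ be the number of switches of player $i$ in the compiled game. Put $b=\max_ib_i$, $Q=\{b-b_i:1\le i\le n\}$, and $m=\max Q$. Take $A=b(2T+1)$ in (4). We count the mines of gates, and of the tolls below, in units of $\Lambda$, which is chosen last.

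Let $V(j)$ be the total strength of the $j$ strongest gates. Define $\tau_1,\dots,\tau_m$ by
$$\tau_1+\dots+\tau_q=V(b)-V(b-q)-\mathbb 1_{q\notin Q}.\tag{5}$$
Each $\tau_q$ lies in $[A-1,\,A+2T+1]$.

**The layout.** *Toll $j$* is a run of $\tau_j$ units of mines on line 2. A *wall* is a run of mines one unit longer than all tolls and gates together. Put $\ell_j=j\bmod2$. From left to right, the layout has:

1. for each $j=1,\dots,m$, a wall on line $1-\ell_j$, a set of sites called *sorter $j$*, toll $j$, and another wall on line $1-\ell_j$;
2. a *barrier* of $b+3$ walls, alternating between lines 0 and 1 and starting on line $\ell_m$;
3. the compiled layout, with each gate enclosed between its own two walls on line 2.

Every player may switch $b+1$ times. For $q\in Q$, a strategy of *role $q$* behaves as follows. It passes sorter $j$ and toll $j$ on line $\ell_j$ for $j\le q$, and on line 2 for $j>q$. It hits no wall. In the last part, it plays a canonical strategy with $b-q$ switches. This can be done with $q+1+(b-q)$ switches.

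**Lemma 6.** *Among strategies that are constant on each run of the walls, tolls, and gates, those that hit the fewest of these mines are exactly the strategies with a role.*

*Proof.* Define a strategy's *saving* as the sum of all toll sizes and gate strengths, minus the units of these mines that it hits. By (5), every role saves $V(b)$.

Let $f$ save at least $V(b)$. It hits no wall. It must visit line 2 in the barrier, since otherwise it would need $b+2$ switches. We can therefore identify the following distinct switches of $f$:

- one switch out of line 2, after this visit and before the first wall on line 2;
- for each avoided toll, one switch out of line 0 or 1, forced by the next two walls;
- for each gate at which no mine is hit, one switch between the walls that enclose it.

So $f$ avoids at most $b$ tolls and gates, and only these contribute positively to its saving. Since $(b-1)(A+2T+1)<bA\le V(b)$, it avoids exactly $b$ of them, and it has no other switches.

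In particular, $f$ does not leave line 2 before the barrier. The avoided tolls are therefore $1,\dots,q$ for some $q$. The first wall, and the single switch between consecutive avoided tolls, force the lines $\ell_1,\dots,\ell_q$. Each sorter is passed on the same line as the toll that follows it.

In the last part, $f$ stays on lines 0 and 1 and saves at most $V(b-q)$. By (5), it must save exactly this much, and $q\in Q$. Lemma 1(a) shows that this part of $f$ is canonical. ∎

**The sorters.** For $q\in Q$, let $n_q$ be the number of players $i$ with $b-b_i\ge q$. In a profile of strategies with roles, let $x_q$ be the number of players whose role is at least $q$. Let $\Gamma$ be the mass of the forest's contents.

Sorter $q$ is empty unless $q\in Q\setminus\{0\}$, in which case $1\le n_q<n$. For such $q$, put $H$ gold sites on each of lines $\ell_q$ and 2, where $H$ is the least integer with $H\gamma>2\Gamma+|\mu|$. Raising $x_q$ from $x-1$ to $x$ changes their potential by $H(r(x)-r(n-x+1))$. This is nonincreasing in $x$, and drops by at least $H\gamma$ from $x=n_q$ to $x=n_q+1$. We can therefore add mines to one of the two lines so that the change is above $\Gamma$ for $x\le n_q$, and below $-\Gamma$ for $x>n_q$.

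Finally, choose $\Lambda$ so that $\Lambda|\mu|$ exceeds five times the total mass of the contents and sorters. By (F1) and Lemma 6, every best response covers the same sites as a strategy with a role.

**Equilibria.** We claim that $x_q=n_q$ for all $q\in Q$ at equilibrium.

If some $x_q>n_q$, take the largest such $q$. Then some player has role exactly $q$. Moving to the preceding role in $Q$ gains more than $\Gamma$ at sorter $q$, affects no other sorter, and loses at most $\Gamma$ in the forest. This contradicts equilibrium.

If some $x_q<n_q$, take the smallest such $q$. Then some player has the preceding role in $Q$, and gains in the same way by moving to role $q$.

Hence the players can be relabeled so that player $i$ has role $b-b_i$. Deviations within a role affect only the payoff from the forest. The canonical parts of the strategies therefore form an equilibrium of the forest game, and can be read off in polynomial time.

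In setting (A), the layout has polynomially many runs, each with a length of polynomially many bits. In setting (B), $\gamma\ge1$ and $r(1)=n$, so it has polynomially many sites. This proves part 3 and completes the proof of Theorem 2. ∎
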